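# Global Convergence of Adversarial Training with Pairwise Discriminators

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise discriminators make an aligned generator a stationary point of adversarial training. Tong, Garipov and Jaakkola (2020) proved local linear convergence when the discriminator is frozen and *sufficient*, that is, positive definite on the directions available to the generator. They left global convergence of their zero-sum game, PairGAN-Z, open. We show that a trained discriminator can start anywhere. For parametric generators, local linear convergence holds from every initial discriminator. For their iteration on the simplex, linear convergence holds for every target and every initialization of both players, under dimension-free conditions on constant learning rates. Global convergence extends to densities in $L_2$ and to a class of nonlinear generators, and for softmax generators the rate is again linear. We also show that the route originally proposed for this problem fails: the discriminator may never become positive definite.

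## 1. Introduction

Generative adversarial networks (Goodfellow et al., 2014) fit a model $q$ to a target $p$ through a game with a discriminator. With the usual objectives, the discriminator can push the generator away even when $q=p$. Tong et al. (2020) removed this effect by using discriminators of pairs of samples. Such a discriminator defines a self-adjoint operator $A$, and the generator minimizes $\langle q-p,A(q-p)\rangle$.

Stationarity does not imply attraction. The convergence theorem of Tong et al. (Proposition 5.2) requires that the generator start near alignment and that the discriminator be sufficient. The discriminator is frozen, or is assumed to remain sufficient. Their Section 5.4 hypothesizes that the zero-sum game PairGAN-Z converges globally, and proposes to prove this by showing that $A$ becomes positive definite from any starting point.

A toy example shows both the mechanism and the obstacle. Let $q=p+zu$ for a fixed unit vector $u$, so that the loss is $az^2$ with $a=\langle u,Au\rangle$. A frozen $a<0$ repels the generator. If both players move, the flow $\dot z=-2\alpha az$, $\dot a=\beta z^2$ conserves $\beta z^2+2\alpha a^2$. A state with $z\ne0$ travels along an ellipse and tends to a point with $z=0$ and $a>0$. In higher dimension, however, $A$ learns only about the directions that the generator visits. Its limit can be singular or indefinite, so linearization at the limit does not give a contraction.

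Our contributions are as follows.

1. In Section 4, we show that the discriminator need not become positive definite.
2. In Section 5.1, we prove local linear convergence of joint training from every initial discriminator, on a neighborhood that does not depend on that discriminator.
3. In Section 5.2, we settle the global convergence question of Tong et al., with a linear rate on finite sample spaces and strong convergence in $L_2$.
4. In Section 5.3, we prove global convergence for nonlinear generators that can always move toward the target, with an explicit bound on the total squared error. For softmax generators we obtain global linear convergence.

The proofs are collected in Appendices A–F.

## 2. Related work

Nagarajan and Kolter (2017) and Mescheder et al. (2018) proved local convergence of GAN training by linearization. We use the latter's reparametrization manifold. Huang et al. (2024) extended that analysis to relativistic pairwise losses with gradient penalties. These results start both players near an equilibrium.

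Wang et al. (2019) studied local stability of MMD-GAN, whose operator is positive semidefinite by construction. Mroueh and Nguyen (2021) proved global convergence for a regularized MMD-GAN, with an exactly computed witness function and under conditions along the trajectory. Our discriminator takes one unregularized gradient step per iteration and may be indefinite.

Flokas et al. (2021) and Patel and Vlatakis-Gkaragkounis (2025) gave non-local guarantees for games with a hidden convex-concave structure, using strictness or two-sided Polyak–Łojasiewicz conditions. Lin et al. (2020) obtained stationarity for nonconvex-concave games with a bounded maximization domain. PairGAN-Z is linear in an unbounded variable $A$ and can be nonconvex even in $q$. For bilinear games, the last iterate of alternating descent-ascent can fail to converge (Nan et al., 2026). We know of no earlier proof of global convergence for PairGAN-Z.

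Several ingredients have earlier sources. The toy flow is the classical high-gain adaptive stabilizer, and adding a squared gain error to a squared state error is the standard Lyapunov construction of adaptive control. See Byrnes and Willems (1984) for adaptive stabilization, and Ilchmann and Logemann (1992) for controllers with exponential decay. Corrected energies for alternating updates appear in Bailey et al. (2020). Our treatment of faces of the simplex follows the error-bound approach of Luo and Tseng (1992). Definition 5.1 is a first-order form of hidden convexity (Fatkhullin et al., 2024).

## 3. Background

Let $\mathcal F=\mathbb R^k$ if the sample space $\mathcal X$ has $k\ge2$ points, and $\mathcal F=L_2(\mathcal X)$ if $\mathcal X$ is a compact subset of Euclidean space. Let $e$ be the constant function $1$, let $\mathcal P\subset\mathcal F$ be the closed convex set of densities, and fix $p\in\mathcal P$. We write $|\cdot|$ for vector norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm.

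**Generators.** A parametric generator is a differentiable map $\theta\mapsto q_\theta$ on a closed convex set $\Theta\subseteq\mathbb R^n$. Its residual is $r(\theta)=q_\theta-p$, its Jacobian is $J(\theta)$, and $\mathcal M=\{\theta:q_\theta=p\}$. The *non-parametric* generator has $\Theta=\mathcal P$, $q_\theta=\theta$ and $J=I$.

**Discriminators.** We identify a pairwise discriminator with its bounded self-adjoint operator $A$. PairGAN-Z is the game
$$\min_\theta\max_A\ \mathcal L(\theta,A),\qquad \mathcal L(\theta,A)=\langle r(\theta),Ar(\theta)\rangle .$$
Following Tong et al., $A$ is *sufficient* at $\theta^*\in\mathcal M$ if $\langle w,Aw\rangle>0$ for all nonzero $w\in\operatorname{Im}J(\theta^*)$.

We train $A$ in $A_0+\mathcal S$, where $\mathcal S$ is a closed linear space of self-adjoint Hilbert–Schmidt operators. The discriminator is *unrestricted* if $\mathcal S$ contains all such operators. A smaller $\mathcal S$ models a trainable linear output layer. We do not require $A_0\in\mathcal S$.

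**Training.** Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Alternating gradient descent-ascent with learning rates $\alpha,\beta>0$ is
$$
\theta_{t+1}=\operatorname{proj}_\Theta\big(\theta_t-2\alpha J_t^TA_tr_t\big),\qquad
A_{t+1}=A_t+\beta\,\Pi\big(r_{t+1}r_{t+1}^T\big), \tag{1}
$$
where $q_t,r_t,J_t$ are evaluated at $\theta_t$. For finite $\mathcal X$, the non-parametric generator and the unrestricted discriminator, (1) is exactly the iteration in Section 5.4 of Tong et al. We call this case the *simplex iteration*.

**Linear convergence.** We say that training *converges linearly* if there are $\theta_\infty\in\mathcal M$, an operator $A_\infty$, and constants $K<\infty$ and $\gamma\in(0,1)$ such that
$$|\theta_t-\theta_\infty|+|q_t-p|+\|A_t-A_\infty\|_F\le K\gamma^t\quad\text{for all }t.$$
The constants may depend on the trajectory.

## 4. Does the discriminator become positive definite?

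In the simplex iteration, each update adds a positive semidefinite matrix to $A$. This does not force positive definiteness, even on the directions $w\perp e$ that preserve total mass.

**Proposition 4.1.** *Consider the simplex iteration with $k\ge3$ and $A_0=-cI$, where $c\ge0$. Suppose that either*

*(i) the first two coordinates of $p$ are equal, and so are those of $q_0$; or*

*(ii) $p$ has full support, $q_0$ is close enough to $p$, and $\alpha$ is small enough given $\beta$ and $c$.*

*Then there is a nonzero $w\perp e$ such that $A_tw=-cw$ for all $t$.*

A proof that covers all initializations must therefore handle singular and indefinite limits.

## 5. Convergence of PairGAN-Z

In each result below, the learning-rate conditions hold for any given $A_0$ and $\beta$ once $\alpha$ is small enough.

### 5.1 Local convergence from every discriminator

Call $\theta^*\in\mathcal M$ *regular* if it is interior to $\Theta$, the map $r$ is $C^2$ near $\theta^*$, and $\mathcal M$ is locally a $C^1$ manifold whose tangent space at $\theta^*$ is $\ker J(\theta^*)$. This is the setting of Tong et al. In particular, their Hessian condition forces the identity between the tangent space and the kernel.

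**Theorem 5.1.** *Let $\theta^*$ be regular, and let $\mathcal S$ contain some operator that is sufficient at $\theta^*$. There are $\epsilon_0,C>0$, depending only on the generator, $\theta^*$ and $\mathcal S$, with the following property. Let $A_0$ be any bounded self-adjoint operator and let $0<\epsilon\le\epsilon_0$. If*
$$|\theta_0-\theta^*|\le\epsilon,\qquad \alpha\beta\le1,\qquad \alpha\|A_0\|^2\le\epsilon^2\beta,$$
*then $|\theta_t-\theta^*|\le C\epsilon$ for all $t$, and training converges linearly.*

For the unrestricted discriminator the assumption on $\mathcal S$ is automatic, because the projector onto $\operatorname{Im}J(\theta^*)$ is sufficient. The sufficiency hypothesis then disappears entirely. In general, a one-dimensional $\mathcal S$ can be enough.

The assumption on $\mathcal S$ has a simple converse. Suppose that it fails. Separating the compressions of $\mathcal S$ to $\operatorname{Im}J(\theta^*)$ from the positive definite cone gives an operator $X\succeq0$ on that space, of trace one, with $X\perp\mathcal S$. For $A_0=-I$, every reachable $A$ has $\operatorname{tr}(XA)=-1$. Hence no reachable discriminator makes $\theta^*$ a local minimum.

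### 5.2 Global convergence of the non-parametric generator

**Theorem 5.2.** *Consider the non-parametric generator and the unrestricted discriminator, in $\mathbb R^k$ or $L_2(\mathcal X)$. Let $p,q_0\in\mathcal P$ and the self-adjoint Hilbert–Schmidt operator $A_0$ be arbitrary. If*
$$\alpha\|A_0\|_F\le\tfrac1{16},\qquad \alpha\beta\,|q_0-p|^2\le\tfrac1{128},$$
*then $q_t\to p$ in norm, and*
$$\sum_{t\ge1}|q_t-p|^4\le\frac1{48\,\alpha^2\beta^2}.$$
*If $\mathcal X$ is finite, training converges linearly.*

On the simplex, the second condition follows from $\alpha\beta\le1/256$. The theorem includes targets on the boundary and the initializations of Proposition 4.1.

Some restriction on $\alpha$ is necessary. Take $k=2$, $p=(\frac12,\frac12)$, $q_0\neq p$ and $A_0=aI$. If $\alpha a\ge1$, then $|r_t|$ never decreases.

### 5.3 Global convergence of nonlinear generators

Let $T_\Theta(\theta)$ denote the tangent cone, the closure of $\{\lambda(\theta'-\theta):\lambda\ge0,\ \theta'\in\Theta\}$.

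**Definition 5.1.** A generator is *$m$-steerable* at $\theta$ if there is $v\in T_\Theta(\theta)$ with $J(\theta)v=-r(\theta)$ and $|v|\le m|r(\theta)|$.

At an interior point with $r\ne0$, steerability for some $m$ holds exactly when no positive definite discriminator makes that point stationary. Indeed, if $Jv=-r$, the derivative of the loss along $v$ is $-2\langle r,Ar\rangle<0$. If no such $v$ exists, let $w\neq0$ be the component of $r$ orthogonal to $\operatorname{Im}J$. Then $A=I-rr^T/|r|^2+ww^T/|w|^2$ is positive definite, and $J^TAr=J^Tw=0$.

For an example, suppose that $\{q_\theta\}$ is a convex set containing $p$ and that $|\theta-\theta'|\le m|q_\theta-q_{\theta'}|$. Pull back the segment from $q_\theta$ to $p$ and take a limit point of its difference quotients. This gives the required $v$ at every $\theta$.

We use three assumptions on $\Theta$.

- **(A1)** $|r|\le\rho$, $\|J\|\le L_1$, and $J$ is $L_2$-Lipschitz.
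- **(A2)** The generator is $m$-steerable at every point.
- **(A3)** Some $E\in\mathcal S$ with $\|E\|_F\le\nu$ satisfies $\langle r,Er\rangle\ge|r|^2$ for all residuals.

Enlarging the constants, we take $\nu\ge1$ and $mL_1\ge1$. For finite $\mathcal X$ and the unrestricted discriminator, one can always use $\rho=\sqrt2$, $E=I$ and $\nu=\sqrt k$.

**Theorem 5.3.** *Assume (A1)–(A3). Let $\theta_0\in\Theta$ and $A_0$ be arbitrary, and suppose that*
$$2\nu(L_1^2+\rho L_2)\big(7m\rho\sqrt{\alpha\beta}+3\alpha\|A_0\|\big)\le1. \tag{2}$$
*Then $q_t\to p$, the discriminator converges, and*
$$\sum_{t\ge1}|q_t-p|^2\le\nu^2\Big(\frac{7m\rho}{\sqrt{\alpha\beta}}+\frac{2\|A_0\|}{\beta}\Big). \tag{3}$$
*Suppose also that all residuals lie in a finite-dimensional space $W$, and that for some $\mu>0$, every $\theta$ with small enough residual is interior to $\Theta$ and satisfies $|J(\theta)^Tw|\ge\mu|w|$ for all $w\in W$. Then training converges linearly.*

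A term of order $\|A_0\|/\beta$ is unavoidable in (3). In the two-point example of Section 5.2, take $A_0=-aI$ with $a>0$. Then $|r_t|$ cannot decrease until $\beta\sum_{j=1}^t|r_j|^2>a$. For the same reason, no estimate $|r_t|\le K\gamma^t|r_0|$ can hold uniformly in $q_0$.

The softmax generator $(q_\theta)_i=\exp(\theta_i)/\sum_j\exp(\theta_j)$ on $\Theta=\mathbb R^k$ is not uniformly steerable, since its Jacobian degenerates at infinity. We show that training never approaches that region.

**Theorem 5.4.** *Consider the softmax generator and the unrestricted discriminator, and let $p$ have full support. For every $\theta_0$ there is $h_0=h_0(p,\theta_0)>0$ such that, for every $A_0$, training converges linearly whenever $\alpha\beta\le h_0^2$ and $\alpha\|A_0\|^2\le\beta$.*

## 6. Conclusion and future work

PairGAN-Z converges without a sufficient discriminator at the start or in the limit. The convergence is local for general regular generators, and global for non-parametric, steerable and softmax generators.

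Our bounds on the total error are explicit, but the constants in the linear rates depend on the trajectory. The analysis uses exact gradients and discriminators that are affine in their trained parameters. Stochastic gradients, trained hidden layers in the discriminator, and the non-zero-sum version of PairGAN are not covered.

## A. Proof of Proposition 4.1

**Case (i).** Let $w=(1,-1,0,\dots,0)$. Suppose that $A_tw=-cw$ and $r_t\perp w$, as holds for $t=0$. Then $A_tr_t\perp w$, so $q_t-2\alpha A_tr_t$ has equal first two coordinates. The projection onto the simplex commutes with swapping these coordinates. Thus $r_{t+1}\perp w$ and $A_{t+1}w=-cw$.

**Case (ii).** Write $r_0=z_0u$ with $|u|=1$ and $u\perp e$, and define
$$z_{t+1}=(1-2\alpha a_t)z_t,\qquad a_{t+1}=a_t+\beta z_{t+1}^2,\qquad a_0=-c.$$
This recursion does not depend on $u$, and near $z=0$ it is (1) for the generator $z\mapsto p+zu$. By Theorem 5.1, whose proof does not use this proposition, $|z_t|<\min_ip_i$ for all $t$ when $|z_0|$ and $\alpha$ are small. Hence $q_t=p+z_tu$ and $A_t=-cI+(a_t+c)uu^T$ solve the simplex iteration. Take any nonzero $w$ orthogonal to $e$ and $u$. ∎

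## B. A criterion for linear convergence

**Notation.** In the remaining appendices, put $h=\sqrt{\alpha\beta}$ and $B_t=\sqrt{\alpha/\beta}\,A_t$. Then (1) becomes
$$\theta_{t+1}=\operatorname{proj}_\Theta(\theta_t-2hJ_t^TB_tr_t),\qquad B_t=B_{t-1}+h\,\Pi(r_tr_t^T).$$
The second equation at $t=0$ defines $B_{-1}$. Write
$$s_t=|r_t|^2,\qquad F_t=\langle r_t,B_tr_t\rangle,\qquad \Delta_t=\theta_t-\theta_{t-1},\qquad \delta_t=|\Delta_t|^2 .$$
We repeatedly use $\|\Pi(rr^T)\|_F\le|r|^2$ and $\langle S,\Pi(rr^T)\rangle_F=\langle r,Sr\rangle$ for $S\in\mathcal S$. The projection satisfies
$$\langle\Delta_{t+1}+2hJ_t^TB_tr_t,\ v\rangle\ge0\qquad\text{for all }v\in T_\Theta(\theta_{t+1}). \tag{4}$$
In particular, $\langle2J_t^TB_tr_t,\Delta_{t+1}\rangle\le-\delta_{t+1}/h$.

The letter $K$ denotes constants that may depend on the trajectory and change between occurrences, but do not depend on $t$. For any fixed symmetric matrix $H$, diagonalization gives
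$$\langle u,Hu\rangle\le K|Hu|^2\quad\text{for all }u. \tag{5}$$
This holds even when $H$ is singular or indefinite.

**Setting of the criterion.** Suppose that the iterates lie in a convex set $U\subseteq\Theta$ on which (A1) and (A3) hold, and that $\sum_ts_t<\infty$. Then $B_t$ has a limit $B_\infty$. Define
$$R_t=B_\infty-B_t\in\mathcal S,\qquad f=\mathcal L(\cdot,B_\infty),\qquad f_t=f(\theta_t),\qquad \sigma_t=\sum_{j\ge t}s_j .$$
Let $V_t\ge0$ be a sequence with $V_t\to0$ and $s_t\le KV_t$, and put
$$N_t=V_t+2\|R_{t-1}\|_F^2,\qquad \bar N_t=\sup_{j\ge t}N_j .$$
Then $\bar N_t$ decreases to zero, and (A3) gives
$$h\sigma_t\le\langle E,R_{t-1}\rangle_F\le\nu\bar N_t^{1/2}. \tag{6}$$

**Lemma B.1.** *In this setting, let $\nabla f$ be $1/h$-Lipschitz on $U$. Suppose that for some $0\le\kappa\le1/(10\nu)$ and all large $t$,*
$$f_t\le K(\delta_t+s_t\bar N_t)+\kappa s_t\bar N_t^{1/2}, \tag{7}$$
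$$V_t-V_{t+1}\le4hF_t+K(\delta_{t+1}+s_t\bar N_t)+\kappa hs_t\bar N_t^{1/2}. \tag{8}$$
*Then training converges linearly.*

*Proof.* Let $D_t=\sum_{j\ge t}\delta_j$, and take $t$ large throughout.

*Step 1: the limiting loss bounds the remaining motion.* We have $\nabla f(\theta_t)=2J_t^TB_tr_t+2J_t^TR_tr_t$. Smoothness, (4) and Young's inequality give
$$f_{t+1}\le f_t-\frac{\delta_{t+1}}{2h}+2L_1\|R_t\|\,|r_t|\,|\Delta_{t+1}|\le f_t-\frac{\delta_{t+1}}{4h}+Ks_t\bar N_t .$$
Since $f_t\to0$, summation yields
$$D_{t+1}\le4hf_t+K\sigma_t\bar N_t<\infty. \tag{9}$$

*Step 2: the remaining motion bounds the error.* Expanding $R_{t-1}=R_t+h\Pi(r_tr_t^T)$ gives
$$\|R_{t-1}\|_F^2-\|R_t\|_F^2\le2h\langle r_t,R_tr_t\rangle+h^2s_t^2=2h(f_t-F_t)+h^2s_t^2 .$$
Add twice this inequality to (8). The terms $F_t$ cancel. Using $s_t^2\le Ks_t\bar N_t$ and (7), we obtain
$$N_t-N_{t+1}\le K(\delta_t+\delta_{t+1}+s_t\bar N_t)+5\kappa hs_t\bar N_t^{1/2}.$$
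Sum from any index $i\ge t$ to infinity, and take the supremum over $i$. By (6),
$$\bar N_t\le KD_t+K\sigma_t\bar N_t+5\kappa\nu\bar N_t .$$
Since $5\kappa\nu\le\frac12$ and $\sigma_t\to0$, it follows that
$$\bar N_t\le KD_t. \tag{10}$$

*Step 3: geometric decay.* We have $s_t\bar N_t^{1/2}\le Ks_t^{1/2}\bar N_t$ and $s_t\to0$. Hence (7), (9) and (10) give
$$D_{t+1}\le K\delta_t+o(1)\bar N_t\le K\delta_t+\tfrac12D_t .$$
Because $D_t=\delta_t+D_{t+1}$, we get $D_t\le K'\delta_t$ with $K'=2(K+1)$. Therefore $D_{t+1}\le(1-1/K')D_t$. By (10), the quantities $|\Delta_t|$, $|r_t|$ and $\|R_t\|_F$ all decay geometrically. ∎

**Lemma B.2.** *In the same setting, suppose that for all large $t$ there is $P_t$, from a fixed finite family of finite-rank orthogonal projectors, such that $P_tr_t=r_t$ and $|P_tB_{t-1}r_{t-1}|\le K|\Delta_t|$. Then (7) holds with $\kappa=0$.*

*Proof.* The identity
$$B_\infty r_t=B_{t-1}r_{t-1}+B_{t-1}(r_t-r_{t-1})+R_{t-1}r_t$$
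gives $|P_tB_\infty P_tr_t|^2\le K(\delta_t+s_t\bar N_t)$. Apply (5) to the finitely many matrices $P_tB_\infty P_t$. ∎

## C. Proof of Theorem 5.1

The hypotheses say that $h\le1$ and $\|B_0\|\le\epsilon$. In this appendix, $C,C_1,C_2$ depend only on the generator, $\theta^*$ and $\mathcal S$. If $J(\theta^*)=0$, then $\mathcal M$ contains a neighborhood of $\theta^*$ and the iterates are constant. Assume otherwise.

**Local geometry.** Compose $r$ with the projector onto $\operatorname{Im}J(\theta^*)$. The result is a $C^2$ submersion near $\theta^*$. Its zero set is a $C^2$ manifold that contains $\mathcal M$ and has the same dimension, so the two coincide near $\theta^*$.

By the tubular neighborhood theorem, the nearest-point map $\pi$ onto $\mathcal M$ is well defined and Lipschitz on a small ball $U\subset\Theta$ around $\theta^*$. Moreover, $\pi(\bar\theta+w)=\bar\theta$ for $\bar\theta\in\mathcal M$ near $\theta^*$ and small $w$ normal to $\mathcal M$ at $\bar\theta$. The image of $J(\bar\theta)^T$ consists of normal vectors, because $J(\bar\theta)$ annihilates tangent vectors.

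Let $E\in\mathcal S$ be sufficient. Both $|J(\bar\theta)w|$ and $\langle J(\bar\theta)w,EJ(\bar\theta)w\rangle$ have positive lower bounds over unit normals $w$. This holds at $\theta^*$ by regularity, and at nearby $\bar\theta$ by continuity. Shrink $U$ and rescale $E$. Taylor's formula then gives, for $\theta\in U$ and $u=\theta-\pi(\theta)$,
$$|r-J(\pi(\theta))u|\le C|u|^2,\qquad C^{-1}|u|\le|r|\le C|u|,\qquad \langle r,Er\rangle\ge|r|^2. \tag{11}$$
Thus (A1) and (A3) hold on $U$, with $\nu=\max(1,\|E\|_F)$.

**One step.** Put $\bar\theta_t=\pi(\theta_t)$, $u_t=\theta_t-\bar\theta_t$, $d_t=|u_t|$ and $\bar J_t=J(\bar\theta_t)$. Suppose that $\|B_t\|\le b$, and that $b$ and $|\theta_t-\theta^*|$ are below a small fixed constant. Then the step stays in $U$, the projection is inactive, and $\theta_{t+1}=\bar\theta_t+w_t+\xi_t$ with
$$w_t=u_t-2h\bar J_t^TB_tr_t,\qquad \xi_t=-2h(J_t-\bar J_t)^TB_tr_t .$$
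The vector $w_t$ is normal at $\bar\theta_t$, and $|w_t|\le Cd_t$ and $|\xi_t|\le Chbs_t$. Since $\pi(\bar\theta_t+w_t)=\bar\theta_t$, we have
$$|\bar\theta_{t+1}-\bar\theta_t|\le Chbs_t \tag{12}$$
and $\big|d_{t+1}-|w_t|\big|\le|\xi_t|$. Expanding $|w_t|^2$ and using (11) gives
$$\Big|\,d_{t+1}^2-d_t^2+4hF_t-4h^2|\bar J_t^TB_tr_t|^2\Big|\le Chb\,d_ts_t. \tag{13}$$

**Stability.** Let $B^\circ=B_0+2\epsilon E$, so that $\langle r,B^\circ r\rangle\ge\epsilon|r|^2$ on $U$. Define
$$Y_t=d_t^2+2\|B_{t-1}-B^\circ\|_F^2 .$$
Then $Y_0\le(C_1\epsilon)^2$. We prove by induction that $Y_t\le Y_0$ and $|\theta_t-\theta^*|\le(C_1+3)\epsilon$.

Assume these bounds up to time $t$. They imply $d_t\le C_1\epsilon$ and
$$\|B_t\|\le\|B^\circ\|+C_1\epsilon+s_t\le C_2\epsilon=:b.$$
So (12) and (13) apply if $\epsilon_0$ is small. Since $B_t-B^\circ\in\mathcal S$,
$$\|B_t-B^\circ\|_F^2-\|B_{t-1}-B^\circ\|_F^2\le2h\langle r_t,(B_t-B^\circ)r_t\rangle\le2h(F_t-\epsilon s_t).$$
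Together with (13) and $h\le1$, this gives, for small $\epsilon_0$,
$$Y_{t+1}\le Y_t-4h\epsilon s_t+Ch\epsilon^2s_t\le Y_t-2h\epsilon s_t .$$
Hence $h\sum_{j\le t}s_j\le C_1^2\epsilon/2$, and (12) gives $|\bar\theta_{t+1}-\bar\theta_0|\le C\epsilon^2$. As $|\bar\theta_0-\theta^*|\le2\epsilon$, we obtain
$$|\theta_{t+1}-\theta^*|\le C_1\epsilon+C\epsilon^2+2\epsilon\le(C_1+3)\epsilon .$$
This closes the induction and shows that $\sum_ts_t<\infty$.

**Rate.** We apply Lemma B.1 with $V_t=d_t^2$. For small $\epsilon_0$, the map $\nabla_\theta\mathcal L(\cdot,B)$ is $1$-Lipschitz on $U$ whenever $\|B\|\le b$, and hence $1/h$-Lipschitz. Since $d_t\le\bar N_t^{1/2}$, inequality (13) gives (8) with $\kappa=Cb$.

By (12) and (6), the points $\bar\theta_t$ and $\theta_t$ converge to a common limit $\theta_\infty$, and both lie within $C\bar N_t^{1/2}$ of it. With $J_\infty=J(\theta_\infty)$, it follows that
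$$\|J_t-J_\infty\|\le C\bar N_t^{1/2},\qquad |r_t-J_\infty u_t|\le Cd_t\bar N_t^{1/2}.$$
For $H=J_\infty^TB_\infty J_\infty$, we therefore have
$$|f_t-\langle u_t,Hu_t\rangle|\le Cb\,s_t\bar N_t^{1/2},\qquad |\nabla f(\theta_t)-2Hu_t|\le Cd_t\bar N_t^{1/2}. \tag{14}$$
Also, $\nabla_\theta\mathcal L(\theta_{t-1},B_{t-1})=-\Delta_t/h$, so
$$|\nabla f(\theta_t)|\le2|\Delta_t|/h+C\|R_{t-1}\|\,|r_t| .$$
Thus $|Hu_t|^2\le K(\delta_t+s_t\bar N_t)$. Now (5) and (14) give (7) with $\kappa=Cb$.

The spectrum of $H$ affects only $K$. The coefficient $\kappa=CC_2\epsilon$ does not depend on the trajectory, so we can choose $\epsilon_0$ to make $\kappa\le1/(10\nu)$. Lemma B.1 completes the proof. ∎

## D. Proof of Theorem 5.2

**An energy inequality.** Put $M_t=2\alpha A_t=2hB_t$ and $y_t=\sqrt{2\alpha\beta}\,r_t$. The projection is nonexpansive and fixes $p$. Hence
$$|y_{t+1}|\le|(I-M_t)y_t|,\qquad M_{t-1}=M_t-y_ty_t^T .$$
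Let $\phi(M)=\operatorname{tr}(M^2-M^3/3)$, which is finite for Hilbert–Schmidt $M$, and let $Q_t=|y_{t+1}|^2+\phi(M_t)$. Writing $y=y_t$ and $M=M_t$, direct expansion gives
$$\phi(M_t)-\phi(M_{t-1})=2\langle y,My\rangle-|My|^2-|y|^4+|y|^2\langle y,My\rangle-\tfrac13|y|^6,$$
$$|y_{t+1}|^2-|y_t|^2\le-2\langle y,My\rangle+|My|^2 .$$
Adding these, we obtain
$$Q_t\le Q_{t-1}-(1-\|M_t\|)\,|y_t|^4 . \tag{15}$$

**Boundedness.** We claim that $\|M_t\|_F\le\frac14$ and $Q_t\le\frac1{24}$ for all $t\ge0$. The hypotheses give $\|M_0\|_F\le\frac18$ and $|y_0|\le\frac18$, so
$$Q_0\le\Big(\frac9{64}\Big)^2+\frac{25}{24}\cdot\frac1{64}<\frac1{24}.$$
Note that $\phi(M)\ge\frac56\|M\|_F^2$ whenever $\|M\|\le\frac12$. If the claim holds at $t-1$, then $|y_t|^2\le\frac1{24}$, and so $\|M_t\|\le\frac14+\frac1{24}<\frac12$. By (15), $Q_t\le Q_{t-1}-\frac12|y_t|^4$. Hence $\|M_t\|_F^2\le\frac65\cdot\frac1{24}<\frac1{16}$, which proves the claim.

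Since $Q_t\ge0$, summation gives $\sum_{t\ge1}|y_t|^4\le\frac1{12}$. This is the stated bound, and it implies $q_t\to p$.

**Rate on the simplex.** Let $\mathcal X$ be finite. The sums $\sum_{t=1}^T|y_t|^2=\operatorname{tr}(M_T-M_0)$ are bounded, so $\sum_ts_t<\infty$. The Lipschitz constant of $\nabla f$ is at most $2\|B_\infty\|\le1/(4h)$. We apply Lemma B.1 with $E=I$, $V_t=s_t$ and $\kappa=0$.

For large $t$, the vector $q_{t+1}+r_t$ lies in the simplex. Indeed, its coordinates sum to one, those with $p_i=0$ are nonnegative, and the others tend to $p_i>0$. We may therefore take $v=r_t$ in (4), which gives
$$s_t-2hF_t\le\langle r_{t+1},r_t\rangle\le\tfrac12(s_t+s_{t+1}).$$
This proves (8).

Let $P_t$ be the projector onto the vectors that have zero sum and are supported in $\operatorname{supp}q_t$. There are finitely many such projectors. For large $t$ we have $\operatorname{supp}p\subseteq\operatorname{supp}q_t$, and so $P_tr_t=r_t$. The image of $P_t$ is a linear subspace of $T_{\mathcal P}(q_t)$. Hence (4) gives $P_t(\Delta_t+2hB_{t-1}r_{t-1})=0$, and Lemma B.2 proves (7). ∎

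## E. Proof of Theorem 5.3

We prove the main estimate in a localized form, which Appendix F also needs. Put $b=\|B_0\|$ and $\Lambda=\nu(7m\rho+3b)$. Condition (2) reads $2h\Lambda(L_1^2+\rho L_2)\le1$.

**Lemma E.1.** *Suppose that (A1)–(A3) hold on a convex set $U\subseteq\Theta$, with tangent cones taken in $\Theta$, and that (2) holds. If $\theta_0,\dots,\theta_T\in U$, then*
$$\|B_T-B_0\|_F\le\nu(7m\rho+2b),\qquad h\sum_{t=1}^Ts_t\le\nu^2(7m\rho+2b),\qquad \sum_{t=1}^T\delta_t\le4h\rho^2\nu\Lambda .$$
*In particular, $\|B_T\|\le\Lambda$.*

*Proof.* We use induction on $T$, the case $T=0$ being trivial. For $1\le t\le T$, the induction hypothesis gives $\|B_{t-1}\|\le\Lambda$. The gradient of $\ell_t=\mathcal L(\cdot,B_{t-1})$ is therefore Lipschitz on $U$ with constant $2\Lambda(L_1^2+\rho L_2)\le1/h$.

Put $X_t=B_t-B_0\in\mathcal S$, $x=\|X_T\|_F$ and $S=h\sum_{t=1}^Ts_t$. By (A3),
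$$S\le\langle E,X_T\rangle_F\le\nu x. \tag{16}$$

*The generator's motion is at most linear in $x$.* Smoothness and (4) give $\ell_t(\theta_t)\le F_{t-1}-\delta_t/(2h)$. The discriminator update gives $F_t\le\ell_t(\theta_t)+hs_t^2$. Sum these inequalities and use $F_0-F_T\le\rho^2(2b+x)$:
$$\frac1h\sum_{t=1}^T\delta_t\le2\rho^2(2b+x+S)\le4\rho^2\nu(b+x). \tag{17}$$

*The generator's motion bounds $x^2$.* Let $v$ be the vector of Definition 5.1 at $\theta_t$. By (4), $-\langle\nabla\ell_t(\theta_{t-1}),v\rangle\le|\Delta_t||v|/h$. Smoothness then gives
$$2\ell_t(\theta_t)=-\langle\nabla\ell_t(\theta_t),v\rangle\le\frac{2m}h|\Delta_t||r_t| .$$
Consequently,
$$\|X_t\|_F^2-\|X_{t-1}\|_F^2\le2h\langle r_t,X_{t-1}r_t\rangle+h^2s_t^2\le2m|\Delta_t||r_t|+(2b+h\rho^2)hs_t .$$
Summation and the Cauchy–Schwarz inequality yield
$$x^2\le2m\Big(\frac1h\sum_{t=1}^T\delta_t\Big)^{1/2}S^{1/2}+(2b+h\rho^2)S. \tag{18}$$

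If $x\le b$, the first assertion holds. Otherwise, (16)–(18) give
$$x^2\le\big(2\sqrt8\,m\rho+2b+h\rho^2\big)\nu x .$$
Condition (2) and $mL_1\ge1$ imply $h\rho\le m$. Hence $x\le\nu(7m\rho+2b)$. The other assertions follow from (16), (17) and $b+x\le\Lambda$. ∎

**Convergence.** Take $U=\Theta$. Since $b/h=\|A_0\|/\beta$, Lemma E.1 gives (3). It follows that $r_t\to0$ and that $B_t$ converges, with $\|B_\infty\|\le\Lambda$. In particular, $\nabla f$ is $1/h$-Lipschitz.

**Rate.** Under the additional assumption, the following hold for large $t$: the projection is inactive, $\operatorname{Im}J_t\subseteq W$, and $G_t=J_tJ_t^T$ satisfies $\mu^2I\preceq G_t\preceq L_1^2I$ as an operator on $W$.

Let $P$ be the projector onto $W$. Then $\Delta_t=-2hJ_{t-1}^TPB_{t-1}r_{t-1}$, so $|PB_{t-1}r_{t-1}|\le K|\Delta_t|$. Set $V_t=\langle r_t,G_t^{-1}r_t\rangle$. Lemma B.2 gives (7) with $\kappa=0$.

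By (A1),
$$|r_{t+1}-r_t+2hG_tPB_tr_t|\le K\delta_{t+1},\qquad \|G_{t+1}^{-1}-G_t^{-1}\|\le K|\Delta_{t+1}| .$$
Convexity of $r\mapsto\langle r,G_t^{-1}r\rangle$ now gives
$$
\begin{aligned}
V_{t+1}&\ge V_t+2\langle G_t^{-1}r_t,\ r_{t+1}-r_t\rangle-K|\Delta_{t+1}|s_{t+1}\\
&\ge V_t-4hF_t-K(\delta_{t+1}+s_{t+1}^2).
\end{aligned}
$$
Finally, $|\Delta_{t+1}|\le K|r_t|$ implies $s_{t+1}^2\le Ks_t^2\le Ks_t\bar N_t$. This proves (8) with $\kappa=0$, and Lemma B.1 applies. ∎

## F. Proof of Theorem 5.4

Here $J=\operatorname{diag}(q)-qq^T$ and $\|B_0\|\le1$. We take $h_0\le1$. Adding a multiple of $e$ to $\theta_0$ only translates the parameter trajectory, so assume $\theta_0\in W=e^\perp$. All iterates then lie in $W$.

**The total negative loss is bounded.** Write $F_t^-=\max(-F_t,0)$, and let $B^-\succeq0$ be the negative part of a symmetric matrix $B$. The function $\psi(B)=\|B^-\|_F^2$ is the squared distance to the positive semidefinite cone. It is convex, with gradient $-2B^-$. Hence
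$$\psi(B_{t-1})\ge\psi(B_t)+2h\langle r_t,B_t^-r_t\rangle\ge\psi(B_t)+2hF_t^- .$$
Since $\psi(B_0)\le k$, $F_0^-\le2$ and $k\ge2$,
$$\frac{2h}k\sum_{t\ge0}F_t^-\le3. \tag{19}$$

**A barrier.** Define $\Phi(\theta)=\sum_ip_i\exp(-\theta_i)$ and $Z(\theta)=\sum_i\exp(\theta_i)$. On $W$ we have $Z\ge k$ by the arithmetic–geometric mean inequality. With coordinatewise division, $\nabla\Phi=-Z^{-1}(p/q)$ and $J(p/q)=p-q$. Thus $J\nabla\Phi=r/Z$, and
$$\langle\nabla\Phi(\theta_t),\Delta_{t+1}\rangle=-\frac{2hF_t}{Z(\theta_t)}\le\frac{2h}kF_t^- . \tag{20}$$

The set $U_0=\{\theta\in W:\Phi(\theta)\le\Phi(\theta_0)+4\}$ is compact, because the coordinates of its points are bounded below and sum to zero. Let $U$ be a closed ball containing all points within distance $1$ of $U_0$. On $U$, all coordinates of $q_\theta$ are at least some $c>0$.

The vector $v=p/q-e$ satisfies $Jv=-r$ and $|v|\le|r|/c$. So (A1)–(A3) hold on $U$, with $E=I$ and with constants depending only on $p$ and $\theta_0$. We also have $\Lambda\le\Lambda_0:=\nu(7m\rho+3)$. Let $C_\Phi$ bound $\|\nabla^2\Phi\|$ on $U$, and choose $h_0$ so that
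$$2h_0\Lambda_0(L_1^2+\rho L_2)\le1,\qquad 2h_0L_1\rho\Lambda_0\le1,\qquad 2h_0C_\Phi\rho^2\nu\Lambda_0\le1 .$$

Suppose that $\theta_0,\dots,\theta_{T-1}\in U_0$. Lemma E.1 gives $\|B_{T-1}\|\le\Lambda_0$, so $|\Delta_T|\le1$ and $\theta_T\in U$. Lemma E.1 therefore applies up to time $T$. Together with Taylor's formula, (19) and (20), it gives
$$\Phi(\theta_T)\le\Phi(\theta_0)+3+\frac{C_\Phi}2\sum_{t=1}^T\delta_t\le\Phi(\theta_0)+4 .$$
By induction, all iterates lie in $U_0$. Lemma E.1 now yields $\sum_ts_t<\infty$ and $\|B_\infty\|\le\Lambda_0$.

**Rate.** For $w\in W$ and $\theta\in U$,
$$\langle w,Jw\rangle=\sum_iq_i\big(w_i-\langle q,w\rangle\big)^2\ge c|w|^2 .$$
Hence $|J^Tw|\ge c|w|$. All residuals lie in $W$ and there is no projection, so the rate argument of Appendix E applies on $U$. ∎
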